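# Haptic Rendering of Fractional-Order Viscoelasticity under Position Quantization: Exact Passivity Bounds for Odd and Infinite Memory Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A haptic interface measures position in whole encoder counts, and a viscoelastic virtual environment remembers every rounding error. We determine how much viscous damping and Coulomb friction a one-degree-of-freedom interface needs to remain passive when such a model is driven directly by the encoder reading, without delay or loss of contact. For the fractional-order standard linear solid (FO-SLS) with odd or infinite memory length, and for every generalized Maxwell model, passivity is equivalent to three closed-form inequalities. They bound the static stiffness, the damping, and the friction separately. The damping bound is that of Gemalmaz, Tolasa, and Patoglu: quantization does not raise it, and no amount of friction lowers it when motions are unrestricted. The friction bound involves only the first two samples of the impulse response. For the FO-SLS model, it is the least possible friction at every memory length, odd or even. We also construct a model with a convex, decreasing relaxation function for which the least damping and the least friction cannot be attained together.

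## I. Introduction

Haptic simulation of soft tissue requires virtual environments that creep and relax. Fractional-order (FO) models describe this behavior compactly, and their Grünwald–Letnikov discretization can run in real time once its memory is cut to $N$ samples. Gemalmaz, Tolasa, and Patoglu [1] studied the FO standard linear solid (FO-SLS) in this form. For odd $N$, they obtained the passivity bound $b>TH(-1)/2$. Here $b$ is the device damping, $T$ is the sampling period, and $H(-1)$ is the stiffness of the model at the Nyquist frequency.

That analysis assumes exact position measurements and purely viscous dissipation. The experiments in [1] use an optical encoder and show a stable region about 15% larger than predicted, which the authors attribute to effects such as friction. This raises the question of how far the bound can be improved once friction and quantization are both modeled.

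For a spring of stiffness $K$, Abbott and Okamura [3] proved that passivity is equivalent to $b\ge TK/2$ and $c\ge\Delta K/2$. Here $c$ is the Coulomb friction and $\Delta$ is the encoder resolution. For a viscoelastic model, one rounding error affects the force over many later samples, so the energy balance can no longer be settled one sample at a time. It is unclear which stiffness should replace $K$, and whether damping and friction can still be chosen separately.

This study answers both questions. Let $h_0,h_1,\dots$ be the impulse response of the model, and let $H(1)$ be its static stiffness. The relevant conditions are

$$
H(1)\ge0,\qquad b\ge\frac T2\,H(-1),\qquad c\ge\frac\Delta2\,(h_0-h_1). \tag{1}
$$

*Contributions.* For the sampled-data system of Section III-A, we prove the following.

(i) The conditions (1) are necessary for every model with a summable impulse response. In particular, friction cannot improve the damping bound of [1].

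(ii) They are also sufficient for the FO-SLS model with odd or infinite memory length, and for every generalized Maxwell model. For even memory lengths we determine the least friction, but not the whole passivity region.

(iii) The separation of damping and friction depends on the model. It fails for a four-tap model whose relaxation function is convex and decreasing.

## II. Related Work

### A. Passivity of Viscoelastic Rendering

Colgate and Schenkel [2] gave a frequency-domain passivity condition for linear virtual environments with exact position samples. Tokatli and Patoglu [6] studied haptic rendering with FO elements. The bound in [1] accounts for short-memory discretization and contains the integer-order (IO) Kelvin–Voigt, Maxwell, and SLS bounds as special cases. Our proofs do not rely on the results of [1].

### B. Quantization and Friction

The result of Abbott and Okamura [3] concerns an elastic virtual wall. Diolaiti *et al.* [4] obtained closely related conditions by an energy analysis that includes delay. Weir and Colgate [7] review both. Colonnese and Okamura [5] treated virtual stiffness and damping with a velocity filter. They gave a sufficient condition for quantization-error passivity, and separate necessary conditions for the absence of limit cycles. Xu *et al.* [8] analyze general sampled and quantized controllers using passivity. To the best of our knowledge, no necessary and sufficient condition with quantization has been given for a model with gradual stress relaxation, even the IO Maxwell model.

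The standard way to obtain a sufficient condition is to regard the rounding error as an arbitrary bounded disturbance. The force error is then at most $\frac\Delta2\sum_j|h_j|$, and that much friction absorbs it. Condition (1) shows that, for the models in (ii), every term with $j\ge2$ can be dropped from this sum at no cost in damping.

Our argument uses the convex potential of a monotone nonlinearity, an idea that underlies the multipliers of Zames and Falb [9] and Willems and Brockett [10]. The additional ingredient is inequality (10), which combines two adjacent lags and uses the unit spacing of the encoder levels.

## III. Preliminaries

Transfer functions are written in the delay variable $w=z^{-1}$. Thus $H(w)=\sum_{j\ge0}h_jw^j$, and we always assume $\sum_j|h_j|<\infty$. We set

$$
\kappa=h_0-h_1,\qquad d_j=h_j-h_{j-1}\quad(j\ge2).
$$

### A. Sampled-Data System with Quantization

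The interface has mass $m$ and obeys

$$
m\ddot x+b\dot x+f_c=f_h-F_k,\qquad kT\le t<(k+1)T .
$$

The operator applies $f_h$, and the friction force satisfies $f_c\dot x=c|\dot x|$. The encoder returns a multiple $q_k$ of $\Delta$ nearest to $x_k=x(kT)$, with ties resolved arbitrarily. The rendered force is $F_k=\sum_{j\ge0}h_jq_{k-j}$. As in [1], the environment is always engaged and there is no additional delay.

A *motion* is any smooth function $x$ that vanishes for $t\le0$. Its amplitude and speed are unrestricted. The energy supplied by the operator is

$$
W(t)=\int_0^t f_h\dot x=\tfrac12m\dot x(t)^2+\int_0^t\big(b\dot x^2+c|\dot x|+F\dot x\big),
$$

where $F$ is the held force. The system is *passive* if $W(t)$ is bounded below over all motions and times. Our sufficiency proofs give $W\ge0$, so all results also hold under that stricter definition.

In the proofs, lengths are measured in encoder counts. Put $\beta=b/T$, $\bar c=c/\Delta$, $v_k=x_{k+1}-x_k$, and

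$$
E_M=\sum_{k<M}\big(\beta v_k^2+\bar c|v_k|+F_kv_k\big). \tag{2}
$$

For $(M-1)T<t\le MT$, the Cauchy–Schwarz and triangle inequalities give $W(t)\ge\Delta^2E_M$, with $x_M$ replaced by $x(t)$. Conversely, any samples can be joined by a smooth motion that stops at the sampling instants and has nearly constant velocity between them. This brings $W(MT)$ arbitrarily close to $\Delta^2E_M$. It therefore suffices to study the sums (2).

### B. FO-SLS Model under Short-Memory Discretization

Let $K_0\in\mathbb R$, $K_1,B_1>0$, and $0<\alpha<1$. The numbers $p_j=(-1)^{j-1}\binom\alpha j$, $j\ge1$, are positive, sum to one, and satisfy $(j+1)p_{j+1}=(j-\alpha)p_j$. For $1\le N\le\infty$, define

$$
S_N(w)=1-\sum_{j=1}^Np_jw^j,\qquad \lambda=\frac{K_1T^\alpha}{B_1}.
$$

The model of [1] is

$$
H=K_0+\frac{K_1S_N}{\lambda+S_N}=K_0+K_1-K_1\lambda U,\qquad U=\frac1{\lambda+S_N}=\sum_{j\ge0}u_jw^j. \tag{3}
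$$

Hence $h_j=-K_1\lambda u_j$ for $j\ge1$. For every $N$, we have $u_0=1/(1+\lambda)$ and $u_1=\alpha/(1+\lambda)^2$. A superscript $\infty$ marks the case $N=\infty$, in which $S_\infty=(1-w)^\alpha$. Note that $u_j=u_j^\infty$ for $j\le N$.

### C. Generalized Maxwell Models

We call $H$ a *generalized Maxwell model* if, for some positive measure $\eta$ on $[0,1)$,

$$
h_j=-\int r^{j-1}\,d\eta(r),\qquad j\ge1, \tag{4}
$$

with $0^0=1$. The backward-difference IO Kelvin–Voigt, Maxwell, and SLS models correspond to single atoms. Parallel connections correspond to sums of measures.

The infinite-memory FO-SLS model also has this form. This is the discrete version of the classical relaxation spectrum [12]. Define

$$
\varphi(r)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{1-r}r\Big)^\alpha,\qquad
\zeta(r)=\lambda+e^{i\pi\alpha}\Big(\frac{1-r}r\Big)^\alpha .
$$

Both $S_\infty$ and $U^\infty$ are analytic off $[1,\infty)$, bounded near $1$, and $O(|w|^\alpha)$ at infinity. Collapsing Cauchy's coefficient integral onto the cut and substituting $w=1/r$ gives, for $j\ge1$,

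$$
p_j=\int_0^1r^{j-1}\varphi\,dr,\qquad u_j^\infty=\int_0^1r^{j-1}\frac{\varphi}{|\zeta|^2}\,dr. \tag{5}
$$

Truncating the memory does not preserve (4) in general, so finite $N$ requires a separate argument.

## IV. Lower Bounds on Damping and Friction

Each condition in (1) is enforced by a different motion.

**Lemma 1.** *For any model with a summable impulse response, passivity implies (1).*

*Proof.* For the ramp $x_k=k$, dominated convergence gives $F_k/k\to H(1)$. If $H(1)<0$, then $E_M\to-\infty$.

The other two motions are eventually periodic. Since $h$ is summable, their energy per period converges to its steady-state value, which must be nonnegative.

Let $x_k=A(-1)^k$ with $A$ a positive integer. The steady-state energy per sample is

$$
\big(4\beta-2H(-1)\big)A^2+2\bar cA .
$$

Letting $A\to\infty$ gives $\beta\ge H(-1)/2$.

Finally, fix $0<\delta<1$ and a period $P\ge3$. Let $x_k=\frac12-\epsilon$ for $k\equiv0$, let $x_k=\frac12+\delta$ for $k\equiv1\pmod P$, and let $x_k=\frac12+\epsilon$ otherwise. The encoder reads $0$ when $k\equiv0$ and $1$ at all other times. In steady state,

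$$
F_k=H(1)-\sum_{l\ge0}h_{k+lP},\qquad 0\le k<P .
$$

As $\epsilon\to0$, the energy per period tends to $2\beta\delta^2+2\bar c\delta+(F_0-F_1)\delta$. As $P\to\infty$, we have $F_0-F_1\to-\kappa$. Dividing by $\delta$ and letting $\delta\to0$ gives $\bar c\ge\kappa/2$. ∎

**Remark 1.** When the damping bound fails, the second motion extracts energy once its amplitude exceeds $c/(H(-1)-2b/T)$. Friction hides this particular leak at smaller amplitudes, which is consistent with the explanation of the experiments in [1]. It does not make the system passive.

## V. Passivity of the FO-SLS Model under Position Quantization

### A. Energy Inequalities for the Encoder

Fix samples with $x_k=0$ for $k\le0$, and extend them by $x_k=X:=x_M$ for $k\ge M$. Sums over $k$ run over all integers and have finitely many nonzero terms. Write $e_k=x_k-q_k\in[-\frac12,\frac12]$ and $\bar x_k=(x_k+x_{k+1})/2$. Let $\|y\|$ denote the distance from $y$ to $\mathbb Z$. Define

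$$
L=\sum_kv_k^2,\qquad V=\sum_k|v_k|,\qquad
R=\sum_k\Big(\frac{|v_k|}2-e_kv_k\Big)+\frac{\|X\|^2}2\ \ge0 .
$$

The potential of the quantizer is the nonnegative convex function

$$
\Phi(y)=\max_{\ell\in\mathbb Z}\Big(\ell y-\frac{\ell^2}2\Big)=\frac{y^2-\|y\|^2}2 .
$$

For an integer $\ell$ and a lag $j\ge0$, put

$$
D(y,\ell)=\Phi(y)-\ell y+\frac{\ell^2}2=\frac{(y-\ell)^2-\|y\|^2}2\ge0,\qquad
D_j=\sum_kD(x_{k+j},q_k). \tag{6}
$$

In particular, $D_0=0$.

We also need the quadratic forms $P_j=\sum_kv_k(\bar x_{k+j}-\bar x_k)$ for $j\ge1$. Since

$$
\bar x_{k+j}-\bar x_k=\tfrac12v_k+v_{k+1}+\dots+v_{k+j-1}+\tfrac12v_{k+j},
$$

Parseval's identity gives

$$
P_j=\frac1{2\pi}\int_0^\pi\sin j\theta\,\cot\frac\theta2\,\Big|\sum_kv_ke^{ik\theta}\Big|^2d\theta. \tag{7}
$$

The following lemma bounds the nonlinear sums $D_j$ in terms of these forms.

**Lemma 2.** *For every such sequence and every $j\ge1$,*

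$$
D_1=\tfrac12(L+V)-R, \tag{8}
$$

$$
D_2\ge2P_1-2R, \tag{9}
$$

$$
D_j+D_{j+1}\ge P_j+\tfrac12L-R. \tag{10}
$$

*Proof.* Expanding the squares in (6) and telescoping gives

$$
D_1=\frac L2+\sum_ke_kv_k-\frac{\|X\|^2}2,\qquad
D_2=2P_1+\sum_ke_k(v_k+v_{k+1})-\|X\|^2 .
$$

The first identity is (8). The second gives (9), because $\sum_ke_kv_{k+1}\ge-V/2$.

For (10), let $\chi(v)=\frac14\max(v^2-1,0)$. We use two pointwise inequalities. The first is

$$
D(y,\ell)+D(y',\ell)\ge2D(\bar y,\ell)+\chi(y'-y),\qquad \bar y=\frac{y+y'}2. \tag{11}
$$

Indeed, $\Phi(y)+\Phi(y')-2\Phi(\bar y)$ is nonnegative by convexity. It is also at least $\frac14(y'-y)^2-\frac14$, by the formula for $\Phi$.

The second inequality holds for every real $v$:

$$
2D(y,\ell)\ge(y-\ell)v-\frac{|v|}2-\chi(v). \tag{12}
$$

To prove it, let $a=|y-\ell|$, so that $2D(y,\ell)\ge\max(a^2-\frac14,0)$. If $|v|\le1$, this maximum is at least $|v|(a-\frac12)$. If $|v|\ge1$, then

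$$
a|v|\le a^2+\frac{v^2}4=\Big(a^2-\frac14\Big)+\chi(v)+\frac12\le2D(y,\ell)+\chi(v)+\frac{|v|}2 .
$$

Apply (11) to $x_{k+j}$ and $x_{k+j+1}$ with $\ell=q_k$. Then apply (12) with $v=v_k$, and sum over $k$. The sums of $\chi(v_{k+j})$ and $\chi(v_k)$ cancel, leaving

$$
D_j+D_{j+1}\ge\sum_k\Big((\bar x_{k+j}-q_k)v_k-\frac{|v_k|}2\Big).
$$

Substituting $q_k=\bar x_k-v_k/2-e_k$ gives (10). ∎

### B. A Sufficient Condition

We say that a model *admits weights* if there are numbers $\nu_1,\nu_2,\ldots\ge0$ such that

$$
\nu_{j-1}+\nu_j\le d_j\quad(j\ge2),\ \text{ with equality for odd }j, \tag{13}
$$

$$
\nu_1\sin\theta+\sum_{j\ge1}\nu_j\sin j\theta\ge0\qquad(0<\theta<\pi). \tag{14}
$$

**Lemma 3.** *Suppose that $H(1)\ge0$, that $d_j\ge0$ for all $j\ge2$, and that $c\ge\Delta\kappa/2$. Then $W\ge0$ for every motion in each of the following cases:*

*(a) $b\ge T\kappa/2$;*

*(b) the model admits weights and $b\ge TH(-1)/2$.*

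*Proof.* The sequence $(-h_j)_{j\ge1}$ is nonincreasing and summable. It is therefore nonnegative, with $jh_j\to0$ and $\sum jd_j<\infty$. Since $H(1)\ge0$, we have $h_0\ge-h_1$, and so

$$
\kappa\ge-2h_1=2\sum_{j\ge2}d_j. \tag{15}
$$

By (6), $D_{j+1}-D_j=\Phi(X)-\sum_kq_kv_{k+j}$. In particular, $D_j=O(j)$. Multiplying this identity by $h_j$ and summing by parts gives

$$
\sum_kF_kv_k=H(1)\Phi(X)-\kappa D_1+\sum_{j\ge2}d_jD_j .
$$

Using (8), $H(1)\Phi(X)\ge0$, and $\bar c\ge\kappa/2$, we obtain

$$
E_M\ge\Big(\beta-\frac\kappa2\Big)L+\kappa R+\sum_{j\ge2}d_jD_j. \tag{16}
$$

This proves (a).

For (b), let $\mu=\sum_{j\ge2}\nu_j$. By (13), $\mu=d_3+d_5+\cdots$. Evaluate

$$
(1-w)H(w)=h_0-\kappa w+\sum_{j\ge2}d_jw^j
$$

at $w=\pm1$ and subtract. This gives $H(-1)=\kappa-\mu$.

By (13), the inequalities $D_j\ge0$, and Lemma 2,

$$
\begin{aligned}
\sum_{j\ge2}d_jD_j&\ge\nu_1D_2+\sum_{j\ge2}\nu_j(D_j+D_{j+1})\\
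&\ge\frac\mu2L-(2\nu_1+\mu)R+\Big[\nu_1P_1+\sum_{j\ge1}\nu_jP_j\Big].
\end{aligned}
$$

The bracket is nonnegative by (7) and (14), where $\sum j\nu_j<\infty$ justifies exchanging the sum and the integral. Moreover, $2\nu_1+\mu\le2\sum_{j\ge2}d_j\le\kappa$ by (15). Hence (16) yields

$$
E_M\ge\big(\beta-\tfrac12H(-1)\big)L\ge0. \qquad ∎
$$

**Lemma 4.** *Every generalized Maxwell model admits weights. The FO-SLS model has $d_j\ge0$ for every $N$, and it admits weights when $N$ is odd or infinite.*

*Proof.* Under (4), take

$$
\nu_j=\int r^{j-1}\frac{1-r}{1+r}\,d\eta .
$$

Then (13) holds with equality for every $j$. Inequality (14) follows from

$$
\sum_{j\ge1}r^{j-1}\sin j\theta=\frac{\sin\theta}{|1-re^{i\theta}|^2}.
$$

This covers the FO-SLS model for $N=\infty$, by (5). It also covers $N=1$, where $u_j$ is geometric.

For any finite $N$, we have $u_0>u_1>\dots>u_N$ by (5) and the values of $u_0$ and $u_1$. Also,

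$$
(1+\lambda)u_j=\sum_{k=1}^Np_ku_{j-k},\qquad j\ge N. \tag{17}
$$

The differences $u_{j-1}-u_j$ satisfy the same recurrence for $j>N$, so they are all positive by induction. Thus $d_j\ge0$.

The weights for odd $N\ge3$ are constructed in the Appendix. ∎

### C. Closed-Form Passivity Conditions

**Proposition 1.** *Consider the system of Section III-A with the FO-SLS model (3), where $K_0\in\mathbb R$, $K_1,B_1>0$, $0<\alpha<1$, and $N$ is odd or infinite. The system is passive if and only if*

$$
K_0+\frac{K_1B_1S_N(1)}{B_1S_N(1)+K_1T^\alpha}\ge0, \tag{18}
$$

$$
b\ge\frac T2\left[K_0+\frac{K_1B_1S_N(-1)}{B_1S_N(-1)+K_1T^\alpha}\right], \tag{19}
$$

$$
c\ge\frac\Delta2\left[K_0+\frac{K_1B_1\big(B_1+(1+\alpha)K_1T^\alpha\big)}{(B_1+K_1T^\alpha)^2}\right]. \tag{20}
$$

*Likewise, the system with a generalized Maxwell model is passive if and only if (1) holds.*

*Proof.* Inequalities (18)–(20) are (1) evaluated for (3). Necessity is Lemma 1. Sufficiency follows from Lemmas 3(b) and 4. ∎

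Here $S_N(-1)=\sum_{j=0}^N\binom\alpha j$ is the quantity $\Delta_p$ of [1]. Thus (19) is the bound of [1], with its boundary included.

**Corollary 1.** *For every memory length $N\ge1$ at which (18) holds, the right side of (20) is the least friction for which some finite damping makes the FO-SLS system passive. It does not depend on $N$.*

*Proof.* Combine Lemmas 1, 3(a), and 4. ∎

**Corollary 2.** *For odd or infinite $N$, the conditions (1) are necessary and sufficient for the FO Kelvin–Voigt model $H=K_0+B_1T^{-\alpha}S_N$.*

*Proof.* Necessity is Lemma 1. For sufficiency, let $K_1\to\infty$ in (3), adjusting $K_0$ to keep $H(1)$ at its limiting value. Take $b$ and $c$ equal to their bounds. The bounds and all coefficients $h_j$ converge, so $W(t)\ge0$ passes to the limit for each motion and time. Increasing $b$ or $c$ cannot decrease $W$. ∎

**Remark 2.** Table I lists the special cases. The Maxwell models follow from the SLS models by setting $K_0=0$. The spring row agrees with [3]. For the spring and the IO Kelvin–Voigt model, $h_j=0$ for $j\ge2$, so the bounded-disturbance argument of Section II-B is already sharp.

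**Table I.** Exact bounds when $H(1)\ge0$. The FO rows assume odd or infinite $N$.

| Model | Least $2b/T$ | Least $2c/\Delta$ |
|---|---|---|
| FO-SLS | bracket in (19) | bracket in (20) |
| FO Kelvin–Voigt | $K_0+B_1S_N(-1)/T^\alpha$ | $K_0+(1+\alpha)B_1/T^\alpha$ |
| IO-SLS | $K_0+\dfrac{2K_1B_1}{2B_1+K_1T}$ | $K_0+\dfrac{K_1B_1(B_1+2K_1T)}{(B_1+K_1T)^2}$ |
| IO Kelvin–Voigt | $K_0+2B_1/T$ | $K_0+2B_1/T$ |
| Spring | $K_0$ | $K_0$ |

### D. Interpretation of the Bounds

For the models in Proposition 1 with $H(1)\ge0$,

$$
H(-1)\ \le\ h_0-h_1\ \le\ \sum_{j\ge0}|h_j| .
$$

The first gap is $d_3+d_5+\cdots$, which is positive for every SLS model. Inserting the Nyquist stiffness into the spring formula of [3] therefore underestimates the required friction. The second gap is $\sum_{j\ge2}|h_j|$, so the bounded-disturbance argument overestimates it. For the IO Maxwell model, this overestimate approaches a factor of two as $K_1T/B_1\to0$.

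As an illustration, take the parameters identified in [1] for $N=101$, read in newtons, millimeters, and seconds: $K_0=-2.89$, $K_1=5.70$, $B_1=5.89$, and $\alpha=0.203$. With $T=1$ ms and 2000 counts per inch, (20) requires about $12.0$ mN of friction. The bounded-disturbance argument asks for about $19$ mN.

Condition (18), which is not listed in [1], matters here because $K_0<0$. It holds at $N=101$, where $H(1)\approx0.44$ N/mm. It fails if the same parameters are used with $N=501$.

## VI. A Model Whose Two Bounds Cannot Be Attained Together

In Proposition 1, a nonempty set of passive pairs $(b,c)$ is a quadrant. One might expect the same for every nonnegative, decreasing, convex relaxation function. This is false.

**Proposition 2.** *Let $T=\Delta=1$ and $H(w)=5-2w-2w^2-w^3$, whose step response is $5,3,1,0,0,\dots$. Put $b_0=3+\frac1{3\sqrt3}\approx3.19$. The pairs $(b,c)=(b_0,5)$ and $(\frac72,\frac72)$ are passive, but every passive pair satisfies $b+c\ge7$. In particular, $(b_0,\frac72)$ is not passive.*

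*Proof.* Here $H(1)=0$, $d_j\ge0$, and $\kappa=7$. Lemma 3(a) therefore covers $(\frac72,\frac72)$.

For the other pair, write

$$
F_k=5v_{k-1}+3v_{k-2}+v_{k-3}-\sum_jh_je_{k-j}.
$$

The last sum has magnitude at most $5$, so friction $c=5$ absorbs its work. The rest of $E_M$ is a quadratic form in $v$ with symbol

$$
b+5\cos\theta+3\cos2\theta+\cos3\theta=b-3+4y^3-y,\qquad y=\cos\theta+\tfrac12 .
$$

The minimum of this symbol is $b-b_0$. Hence $(b_0,5)$ is passive.

Now repeat the four samples

$$
-\tfrac12+\epsilon,\quad-\tfrac12-\epsilon,\quad\tfrac12-\epsilon,\quad\tfrac12+\epsilon .
$$

The encoder reads $0,-1,0,1$. As $\epsilon\to0$, the only remaining displacements are a step of $+1$ under the force $F=-7$ and a step of $-1$ under $F=7$. The energy per period tends to $2(b+c-7)$, which passivity requires to be nonnegative. ∎

## VII. Conclusions

We determined the exact passivity region for quantized rendering of the FO-SLS model with odd or infinite memory length, and of every generalized Maxwell model. Friction cannot lower the damping bound of [1]. Once the static stiffness is nonnegative and the friction reaches $\Delta(h_0-h_1)/2$, the same damping remains sufficient. Proposition 2 shows that convexity of the relaxation function alone does not give this separation.

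For even memory lengths, Corollary 1 gives the least friction, but the full region remains open. Delay, unilateral contact, and nonlinear processing of the encoder signal are outside the scope of these results.

## Appendix: Weights for Odd Memory Lengths

Fix an odd $N\ge3$, put $n=N+1$, and let $0<\theta<\pi$. We drop the positive factor $K_1\lambda$, so that $d_j=u_{j-1}-u_j$.

### A. Identities and Sine Inequalities

For a summable sequence $a$, define

$$
(\mathcal Aa)_j=a_j+2\sum_{i\ge1}(-1)^ia_{j+i}.
$$

Then $(\mathcal Aa)_{j-1}+(\mathcal Aa)_j=a_{j-1}-a_j$. The operator $\mathcal A$ multiplies the sequence $r^{j-1}$ by $\frac{1-r}{1+r}$. Since $N$ is odd, it maps $\mathbf 1_{j\le N}$ to $(-1)^{j-1}\mathbf 1_{j\le N}$.

For geometrically decaying $a$,

$$
\cot\frac\theta2\sum_{j\ge1}(\mathcal Aa)_j\sin j\theta=\sum_{j\ge1}a_j\big(\cos j\theta-(-1)^j\big). \tag{21}
$$

To check this, let $a$ be the indicator of $\{k,k+1\}$ with $k\ge0$. Then (21) is the identity

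$$
\cot\tfrac\theta2\,\big(\sin(k+1)\theta-\sin k\theta\big)=\cos k\theta+\cos(k+1)\theta .
$$

Both sides of (21) vanish for the indicator of $\{0\}$. Induction gives (21) for each unit sequence, and linearity gives the general case.

We use two classical sine inequalities.

- **(S1)** The Fejér–Jackson inequality [11] states that $\sum_{j=1}^l\frac{\sin j\theta}j>0$ for every $l\ge1$.
- **(S2)** If $(a_j)$ is nonincreasing and convex, then $\sum_{j=1}^l(a_j-a_l)\sin j\theta\ge0$.

For (S2), the sequence $(a_j-a_l)\mathbf 1_{j\le l}$ is convex and finitely supported. It is therefore a nonnegative combination of the sequences $\max(i-j,0)$, and

$$
\sum_{j<i}(i-j)\sin j\theta=\frac{i\sin\theta-\sin i\theta}{4\sin^2(\theta/2)}\ge0 .
$$

### B. Definition of the Weights

Put $Z(w)=\lambda+S_N(w)$ and

$$
\tau=p_n-p_{n+1}+\dots=\int_0^1\frac{r^N\varphi}{1+r}\,dr,\qquad
Z_\infty=\lambda+2^\alpha,\qquad Z_N=Z(-1)=Z_\infty+\tau .
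$$

Define

$$
\nu=\mathcal A\big(u-s\mathbf 1_{j\le N}\big),\qquad s=\frac{2\tau}{Z_N^2}.
$$

Then $\nu_{j-1}+\nu_j=d_j-s\mathbf 1_{j=n}$. Since $n$ is even and $s>0$, condition (13) holds.

### C. Nonnegativity of the Weights

Let $\nu^\infty=\mathcal Au^\infty$, which is positive and decreasing by (5). Because $u$ and $u^\infty$ agree up to index $N$, for $1\le j\le N$ we have

$$
(\mathcal Au)_j=\nu_j^\infty+(-1)^{j-1}\vartheta,\qquad
\vartheta=2\big(U^\infty(-1)-U(-1)\big)=\frac{2\tau}{Z_NZ_\infty}. \tag{22}
$$

For the same indices, it follows that

$$
\nu_j=\nu_j^\infty+(-1)^{j-1}\varepsilon,\qquad
\varepsilon=\vartheta-s=\frac{2\tau^2}{Z_N^2Z_\infty}>0. \tag{23}
$$

Since $r|\zeta(r)|\le\lambda+1\le Z_N$, equation (5) gives

$$
Z_N^2\nu_{N-1}^\infty\ge\int_0^1r^N\frac{1-r}{1+r}\varphi\,dr .
$$

The sequence $p$ is decreasing and sums to one, so

$$
\int_0^1\frac{r^N\varphi}{1-r^2}\,dr=p_n+p_{n+2}+\dots\le\frac12 .
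$$

By Cauchy–Schwarz, $\tau^2$ is at most the product of these two integrals. Hence $2\tau^2\le Z_N^2\nu_{N-1}^\infty$. As $Z_\infty\ge1$, we obtain $\varepsilon\le\nu_{N-1}^\infty$. By (23), $\nu_j\ge0$ for $j\le N$.

For $j>N$, we have $\nu_j=(\mathcal Au)_j$, and (17) gives

$$
(1+\lambda)(\mathcal Au)_j=\sum_{k=1}^Np_k(\mathcal Au)_{j-k}.
$$

The terms with $j-k>N$ are nonnegative by induction. By (22), the remaining terms, if any, sum to at least

$$
\vartheta\sum_{k=j-N}^N(-1)^{j-k-1}p_k .
$$

This alternating sum has decreasing magnitudes and starts with a positive term, because $N$ is odd. It is therefore nonnegative. Thus $\nu_j\ge0$ for all $j\ge1$.

### D. A Lower Bound on the First Weight

We claim that

$$
Z_N^2\nu_1\ge\omega,\qquad \omega:=\tfrac38\,2^\alpha\alpha(1-\alpha). \tag{24}
$$

By (23), $Z_N^2\nu_1\ge Z_\infty^2\nu_1^\infty$. Since $\nu_1^\infty=2(u_0-1/Z_\infty)-u_1$,

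$$
Z_\infty^2\nu_1^\infty=y\,(2^{\alpha+1}-2-\alpha y),\qquad y=\frac{\lambda+2^\alpha}{\lambda+1}\in[1,2^\alpha].
$$

This expression is concave in $y$, so it suffices to check the endpoints. Let $k_0=2\ln2-1$, which exceeds $\frac38$.

At $y=1$, the value is at least $k_0\alpha$. This is at least $\omega$, because $2^\alpha(1-\alpha)\le1$.

At $y=2^\alpha$, the value is $2^\alpha g(\alpha)$, where $g(\alpha)=(2-\alpha)2^\alpha-2$. The Taylor series of $g$ starts with $k_0\alpha$, and all later coefficients are negative. They sum to $-k_0$, since $g(1)=0$. Hence $g(\alpha)\ge k_0(\alpha-\alpha^2)$, which proves (24).

### E. The Frequency Inequality

Let $\gamma=\mathcal Ap$ and $\bar p_j=\sum_{k>j}p_k$. The recursion for $p$ shows that $jp_j$ decreases and that $\bar p_N=np_n/\alpha$. With $w=e^{i\theta}$, define

$$
G=\sum_{j=1}^N\gamma_j\sin j\theta,\qquad
I=\sum_{j=1}^Np_j\sin j\theta,\qquad
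J=\cot\frac\theta2\,\operatorname{Re}S_N(w).
$$

Here $J>0$, because $\operatorname{Re}S_N(w)\ge\bar p_N>0$.

*Step 1: Elimination of $\lambda$.* Put $Y=Z_N-Z(w)=\sum_{j\le N}p_j\big(w^j-(-1)^j\big)$. Then

$$
Z_N^2\big(U(w)-U(-1)\big)=Y+\frac{Y^2}{Z(w)}.
$$

By the definition of $\tau$, the operator $\mathcal A$ maps $(p_j-2\tau)\mathbf 1_{j\le N}$ to $\gamma_j\mathbf 1_{j\le N}$. Applying (21) to this sequence and to $u-s\mathbf 1_{j\le N}$ gives

$$
Z_N^2\cot\frac\theta2\sum_{j\ge1}\nu_j\sin j\theta=G\cot\frac\theta2+\operatorname{Re}\frac{Y^2}{Z(w)} .
$$

For complex numbers with $\operatorname{Re}Z>0$, minimizing over $\operatorname{Re}Y$ shows that

$$
\operatorname{Re}\frac{Y^2}{Z}\ge-\frac{(\operatorname{Im}Y)^2}{\operatorname{Re}Z}.
$$

In our case, $\operatorname{Im}Y=I$ and $\operatorname{Re}Z(w)\ge\operatorname{Re}S_N(w)$. Therefore

$$
Z_N^2\sum_{j\ge1}\nu_j\sin j\theta\ge G-\frac{I^2}J .
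$$

In view of (24), condition (14) follows once we prove

$$
G-\frac{I^2}J\ge-\omega\sin\theta. \tag{25}
$$

*Step 2: Isolation of the truncation term.* The identity

$$
(1-\cos k\theta)\cot\tfrac\theta2=\sin k\theta+2\sum_{j<k}\sin j\theta
$$

gives

$$
J=I+2\sum_{j=1}^N(\bar p_j-\bar p_N)\sin j\theta+\bar p_N\cot\frac\theta2 .
$$

By (S2), $J\ge I$. By (S1) and summation by parts, $I\ge0$. Thus $\xi=I/J$ lies in $[0,1]$, and

$$
G-\frac{I^2}J=\xi^2J-2\xi I+G=\sum_{j=1}^N(a_j-2\xi^2\bar p_N)\sin j\theta+\xi^2\bar p_N\cot\frac\theta2,
$$

where

$$
a_j=\xi^2(p_j+2\bar p_j)-2\xi p_j+\gamma_j
=\int_0^1r^{j-1}\frac{\big(\xi(1+r)-(1-r)\big)^2}{1-r^2}\,\varphi\,dr .
$$

The integral shows that $(a_j)$ is nonincreasing and convex. Also,

$$
a_n-2\xi^2\bar p_N=\gamma_n-(\xi^2+2\xi)p_n .
$$

Applying (S2) with $l=n$ yields

$$
G-\frac{I^2}J\ge\big[\gamma_n-(\xi^2+2\xi)p_n\big]\sigma+\frac{\xi^2np_n}\alpha\cot\frac\theta2, \tag{26}
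$$

where

$$
\sigma=\sum_{j=1}^N\sin j\theta=\frac{\sin\frac{N\theta}2\,\sin\frac{n\theta}2}{\sin\frac\theta2}
=\frac{\cos\frac\theta2-\cos\big((N+\frac12)\theta\big)}{2\sin\frac\theta2}.
$$

*Step 3: Estimation of the truncation term.* Since $n/2$ is an integer, $|\sin\frac{n\theta}2|\le\frac n2\sin\theta$. Hence $|\sigma|\le n\cos\frac\theta2$. Since $n\ge4$, we also have

$$
np_n\le4p_4=\tfrac16\,\alpha(1-\alpha)(2-\alpha)(3-\alpha).
$$

Suppose first that $\sigma\ge0$. Using $\xi^2+2\xi\le3\xi$, the right side of (26) is at least

$$
np_n\cos\frac\theta2\left(\frac{\xi^2}{\alpha\sin\frac\theta2}-3\xi\right)\ge-\frac98\,\alpha np_n\sin\theta .
$$

For $0<\alpha<1$,

$$
\alpha(2-\alpha)(3-\alpha)\le6\alpha-4\alpha^2\le2+\alpha\le2^{1+\alpha}.
$$

Therefore $\frac98\alpha np_n\le\omega$, and (25) holds.

Suppose next that $\sigma<0$. The right side of (26) is then at least $\gamma_n\sigma$. We have $-\sigma\le n\sin\theta$ in both of the following ranges:

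- For $\theta\ge\pi/3$, use $|\sigma|\le n\cos\frac\theta2\le n\sin\theta$.
- For $\theta\le\pi/3$, use $-\sigma\le\frac12\tan\frac\theta4\le\sin\theta$.

Finally, $\gamma_n\le p_n-p_{n+1}=\frac{1+\alpha}{n+1}p_n$. Since $(1+\alpha)(2-\alpha)\le\frac94$, this gives

$$
n\gamma_n\le(1+\alpha)p_4\le\tfrac9{32}\,\alpha(1-\alpha)\le\omega .
$$

Thus (25) holds in both cases, which completes the proof of Lemma 4. ∎
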